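\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Val}{Val}

\title{Social Learning without a Prior\\
\large When, and how fast, the Extended Equilibrium breaks information cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

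\begin{document}
\maketitle

\begin{abstract}
Players act in sequence, each seeing all earlier actions and one private signal. States, actions and signals are finite, and the signal distributions are distinct and have full support. Bayesians with a fixed prior may then herd on a wrong action forever. We study Konczer's Extended Equilibrium of this game, in which each player's prior emerges from minimizing her worst-case ex ante regret. If the commonly known utilities are drawn independently from any density with bounded support, however narrow, then almost surely regret tends to zero in every state and every equilibrium.

For two states and two actions, with commonly known ratios of the two error costs in a compact subset of $(0,\infty)$, we find the exact criterion: learning fails if and only if the sequence of ratios splits into finitely many subsequences of bounded variation. If the ratios are independent draws from a bounded density, the $n$th player's error is of order $1/n$, whether the draws are public or private. No strategy profile achieves $o(1/n)$. The mechanism behind these results is the ``No Fictional Faith'' theorem.
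\end{abstract}

\section{Introduction}

This paper shows that players who start without a prior can aggregate information which players with fixed priors cannot.

Konczer \cite{Konczer} introduced the Extended Equilibrium to join game theory with regret-based statistical decision theory \cite{Wald,Savage}; a related concept appears in \cite{HB}. Each player best responds to a subjective prior, and that prior maximizes her expected regret. He proved existence and the ``No Fictional Faith'' theorem, by which a player to whom the state matters never puts all her weight on one state. He also noted that collecting data changes the game, and hence the priors, but did not pursue this. The basic statistical question is thus left open: do such players, observing data and one another, find out the truth?

We ask it in the model of Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW}, where the Bayesian answer is negative. With signals of bounded strength, the public record eventually outweighs every private signal, and learning stops \cite{SS}. Known remedies include preferences diverse enough to overturn any public belief \cite{GPR} and players who are made to disregard the record \cite{PRSS}. Emergent priors need neither.

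\begin{itemize}
\item For any finite sets of states and actions, an arbitrarily small diffuse spread of commonly known utilities makes regret vanish in every equilibrium (Theorem~\ref{thm:general}).
\item For two states and actions, with commonly known cost ratios bounded away from $0$ and $\infty$, a combinatorial measure of their diversity determines the logarithm of the error up to constants. This holds for every sequence of players, at every date (Theorem~\ref{thm:diversity}).
\item If those ratios are independent draws from a bounded density, the error is of order $1/n$. This is the best order available even to a planner who dictates all strategies (Theorem~\ref{thm:rate}). The rate persists when the draws are private (Theorem~\ref{thm:private}).
\end{itemize}

The reason is simple to state. No Fictional Faith forces a player to have \emph{equal} regret in at least two states. Following a given herd produces such a tie only for exceptional utilities. For other utilities the emergent prior shifts until the private signal matters again.

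\section{An illustrating story}

\begin{example}[The caravans and the two wells]
Exactly one of two desert routes, $0$ and $1$, has water. Each caravan has a scout who is right with probability $2/3$. The tracks show which route the earlier caravans settled on. Suppose this is all they show, and that in either state the herd is wrong with probability $1/5$.

For a new caravan, a mistake in state $1$ costs $r$ times as much as a mistake in state $0$. A Bayesian leader with a uniform prior follows the herd whenever $1/2<r<2$. Her tracks teach nothing to those behind her.

Now take a leader with no prior and $1<r<2$. Following the herd gives her more regret in state $1$ than in state $0$. In equilibrium she leaves the herd with probability $x$ when it chose $0$ and her scout says $1$. Her error probabilities become $(3+4x)/15$ and $(3-2x)/15$, and equal regrets require
\[
x=\frac{3(r-1)}{4+2r}>0 .
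\]
Her emergent prior puts weight $2/(2+r)$ on state $1$, which makes her indifferent in exactly this situation. The weight is close to $2/3$ however small $r-1$ is. A tiny asymmetry of costs has caused a large shift of belief, and her tracks are informative.
\end{example}

The question is whether such deviations add up to complete learning or die out.

\section{Definitions and notation}

\subsection{The sequential game with uncertainty}

\begin{definition}[Sequential game]
The sets of states $\Theta$, actions $A$ and signals $S$ are finite. In state $\theta$ the signals $s_1,s_2,\dots$ are independent with law $f_\theta\in\Delta(S)$. The laws $f_\theta$ have full support and are pairwise distinct.

Player $n$ observes $s_n$ and the history $h_{n-1}=(a_1,\dots,a_{n-1})$. She chooses $a_n$ by a rule $\sigma_n:A^{n-1}\times S\to\Delta(A)$ and receives $u_n(a_n,\theta)$. The utilities are common knowledge, except in Section~\ref{sec:private}.
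\end{definition}

Write $\PP_\theta$ for the law of play in state $\theta$. The same finite histories have positive probability in all states, and we consider only these. Put
\[
\ell_u(a,\theta)=\max_{a'\in A}u(a',\theta)-u(a,\theta),
\qquad
\ER_n(\theta)=\EE_\theta\,\ell_{u_n}(a_n,\theta).
\]

\begin{definition}[Extended Equilibrium]\label{def:EE}
A sequence $(\sigma_n,\pi_n)_{n\ge1}$ with $\pi_n\in\Delta(\Theta)$ is an extended equilibrium if, for every $n$:
\begin{enumerate}
\item given the earlier rules, $\sigma_n$ minimizes $\sum_\theta\pi_n(\theta)\ER_n(\theta)$;
\item $\pi_n$ is supported on the states that maximize $\ER_n(\theta)$.
\end{enumerate}
\end{definition}

\begin{remark}
For the first $N$ players this is the definition of \cite{Konczer}, applied to the finite game whose pure strategies are plans $A^{n-1}\times S\to A$. Indeed, the best plan for a known state is constant, so the expected regret defined there is $\ER_n(\theta)$. Regret is thus evaluated ex ante, over plans, as in statistical decision theory.

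The two conditions say that $(\sigma_n,\pi_n)$ is a saddle point of a finite zero-sum game determined by the earlier rules. Equilibria therefore exist, by induction on $n$. They need not be unique, and our results hold for all of them.
\end{remark}

We use No Fictional Faith in the following form: \emph{if the minimax regret is positive, the emergent prior charges at least two states.} This holds because a constant rule has zero regret against a pure prior.

\subsection{The binary game}

In the \emph{binary game}, $\Theta=A=\{0,1\}$, and in state $\theta$ player $n$ loses $c_n(\theta)>0$ by choosing $a_n\ne\theta$. Her \emph{stakes} are $r_n=c_n(1)/c_n(0)$. We always assume $r_n\in[1/K,K]$ for a fixed $K$. Her errors are
\[
\alpha_n=\PP_0(a_n=1),\qquad \beta_n=\PP_1(a_n=0),\qquad \eps_n=\alpha_n+\beta_n ,
\]
and $\eps_0=1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $f_0,f_1,K$ and may change from line to line. Define
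\[
L_n=\log\frac{\PP_1(h_n)}{\PP_0(h_n)},\qquad
\lambda(s)=\log\frac{f_1(s)}{f_0(s)},\qquad
\Lambda=\max_s|\lambda(s)| .
\]
Let $\delta>0$ be the total variation distance between $f_0$ and $f_1$. Fix $w>0$ such that $w\le\log(1+\delta)$, and $2w<|\lambda(s)|$ whenever $\lambda(s)\ne0$.

No rule is error-free in both states. By No Fictional Faith, $\pi_n$ has full support, so the two regrets are equal:
\begin{equation}\label{eq:equal}
\alpha_n=r_n\beta_n,\qquad\text{and hence}\qquad
\frac{\eps_n}{1+K}\le\alpha_n,\beta_n\le\frac{K\eps_n}{1+K}.
\end{equation}
The \emph{threshold} of player $n$ is
\[
t_n=\log\frac{\pi_n(0)c_n(0)}{\pi_n(1)c_n(1)} .
\]
Her rule minimizes $\alpha+e^{-t_n}\beta$ over all error pairs $(\alpha,\beta)$ available to her. She therefore plays $1$ if $L_{n-1}+\lambda(s_n)>t_n$, and $0$ if $L_{n-1}+\lambda(s_n)<t_n$.

\begin{lemma}[Basic bounds]\label{lem:basic}
In every extended equilibrium of the binary game:
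\begin{enumerate}
\item[(a)] $\eps_n\le1$, and $\eps_n\le K\eps_m$ for $m\le n$.
\item[(b)] $L_n\ge t_n$ if $a_n=1$, and $L_n\le t_n$ if $a_n=0$. Always $|L_n-L_{n-1}|\le\Lambda$. If $|L_{n-1}-t_n|>\Lambda$, the history determines $a_n$ and $L_n=L_{n-1}$.
\item[(c)] $|t_n|$ and $|L_n|$ are at most $\log(C/\eps_n)$.
\item[(d)] $\max_{h_n}L_n\ge\log(1/\eps_n)$, and $\eps_n\ge c\,\eps_{n-1}$.
\item[(e)] If $|L_{n-1}-t_n|\le2w$ at a history $h$, then $\PP_1(a_n=1\mid h)-\PP_0(a_n=1\mid h)=\delta$ and $|L_n-L_{n-1}|\ge w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparison with the two constant rules gives $\alpha_n+e^{-t_n}\beta_n\le\min(1,e^{-t_n})$. Hence $\eps_n\le1$ and $\log\beta_n\le t_n\le\log(1/\alpha_n)$. Player $n$ can copy an earlier player $m$, so $\alpha_n\le\alpha_m$ or $\beta_n\le\beta_m$. With \eqref{eq:equal}, this proves (a) and the bound on $t_n$.

The number $e^{L_n}$ is a weighted average of $e^{L_{n-1}+\lambda(s)}$ over the signals that can lead to $a_n$. This proves (b). It follows that $|L_n|\le\max_{m\le n}|t_m|+2\Lambda$, which with (a) completes (c).

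Let $L^*=\max L_n\ge0$. Then $1-\beta_n\le e^{L^*}\alpha_n$, so $1\le e^{L^*}\eps_n$. Also $L^*\le\log(C/\eps_{n-1})+\Lambda$. This proves (d).

In (e), the player chooses $1$ when $\lambda(s)>0$ and $0$ when $\lambda(s)<0$, which gives the difference $\delta$. Each action then multiplies or divides the likelihood ratio by at least $1+\delta$.
\end{proof}

\section{No permanent wrong herds}

In this section $\Theta$ and $A$ are arbitrary finite sets. Call a bounded sequence $(u_n)$ in $\RR^{A\times\Theta}$ \emph{diffuse} if its set $\Omega$ of accumulation points has positive Lebesgue measure in every neighbourhood of each of its points. Independent draws from a density with bounded support are almost surely diffuse, because $\Omega$ is then the support.

\begin{theorem}[Complete learning]\label{thm:general}
If the utilities are diffuse, then in every extended equilibrium
\[
\lim_{n\to\infty}\ \max_{\theta\in\Theta}\ER_n(\theta)=0 .
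\]
\end{theorem}

To prove this, we describe information by the behaviour it makes possible. A randomized rule gives a matrix $X(a,\theta)=\PP_\theta(\text{choose }a)$, whose column for state $\theta$ we denote by $X_\theta$. Let $F_s$ be the linear map that multiplies each column $\theta$ by $f_\theta(s)$. These maps are self-adjoint and sum to the identity. For a compact convex set $\cM$ of such matrices, define
\[
\cM^+=\sum_{s\in S}F_s\cM\ \supseteq\ \cM,
\qquad
\Val(\cM,u)=\min_{X\in\cM}\max_\theta\ \ip{\ell_u(\cdot,\theta)}{X_\theta}.
\]
If $\cM$ is the set of matrices attainable with some information, then the Minkowski sum $\cM^+$ is the set attainable with one more signal.

\begin{lemma}[One more signal almost always helps]\label{lem:generic}
Let $\cM$ be a compact convex set of column-stochastic matrices that contains the matrices of all constant rules. Then the set of $u$ with
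\[
\Val(\cM^+,u)=\Val(\cM,u)>0
\]
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We use three standard facts about a locally Lipschitz map from an open subset of $\RR^d$ to $\RR^d$ \cite[Chapter~3]{EG}. It is differentiable almost everywhere. Its derivative vanishes almost everywhere on its zero set. Finally, by the area formula, a measurable set on which its Jacobian vanishes almost everywhere has a null image.

\medskip\noindent\textbf{Parametrizing the exceptional utilities.}
Take an exceptional $u$, with $\ell=\ell_u$ and common value $R>0$. Let $X\in\cM$ be optimal. It is also optimal in $\cM^+$, where by the minimax theorem it forms a saddle point with some prior $\pi$. By No Fictional Faith the support $I$ of $\pi$ has at least two elements. For $\theta\in I$ we have $\ip{\ell_\theta}{X_\theta}=R$. Let $a^*(\theta)$ be a best action in state $\theta$.

There are finitely many pairs $(I,a^*)$, so we fix one. Let $E$ be the Euclidean space with coordinates $(a,\theta)$, where $\theta\in I$ and $a\ne a^*(\theta)$. Restrict all matrices to $E$, and let $\cN$ and $\cN^+=\sum_sF_s\cN$ be the images of $\cM$ and $\cM^+$. The restricted loss $\ell(a,\theta)=u(a^*(\theta),\theta)-u(a,\theta)$ is a surjective linear function of $u$. It suffices to show that the exceptional $\ell$ form a null set in $E$.

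Define $v\in E$ by $v_\theta=-\pi(\theta)\ell_\theta$. The saddle point property says that $v$ is an outer normal to $\cN^+$ at $X$. Let $p$ and $p^+$ be the nearest-point projections onto $\cN$ and $\cN^+$; both are $1$-Lipschitz. At $y=X+v$ we have $p(y)=p^+(y)=X$, and
\begin{equation}\label{eq:recover}
\ell_\theta=-\frac{\ip{v}{X}}{\ip{v_\theta}{X_\theta}}\;v_\theta
\qquad(\theta\in I).
\end{equation}

For an arbitrary $y\in E$, now put $X=p(y)$ and $v=y-p(y)$. On the open set where all denominators are nonzero, the right side of \eqref{eq:recover} defines a locally Lipschitz map $G(y)\in E$. Let $\Gamma$ be the part of this open set on which $p=p^+$. Every exceptional $\ell$ lies in $G(\Gamma)$.

At almost every $y\in\Gamma$, the maps $p$ and $p^+$ are differentiable and have the same derivative. Fix such a $y$, and let $\cK$ be the kernel of this derivative. We show that $DG(y)$ is singular, which will finish the proof.

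\medskip\noindent\textbf{The kernel is invariant under each $F_s$.}
Since $\cN^+-X=\sum_sF_s(\cN-X)$, every $z\in E$ satisfies
\begin{equation}\label{eq:support}
\max_{Y\in\cN^+}\ip{Y-X}{z}=\sum_s\max_{Y\in\cN}\ip{Y-X}{F_sz}.
\end{equation}
Each term on the right is nonnegative, because $X\in\cN$. Taking $z=v$ shows that each $F_sv$ is an outer normal to $\cN$ at $X$. So is $v-F_sv=\sum_{s'\ne s}F_{s'}v$.

Let $\xi\in\cK$ and let $t\downarrow0$. Then $X^t:=p^+(y+t\xi)=X+o(t)$, so $y+t\xi-X^t=v+t\xi^t$ with $\xi^t\to\xi$. This vector is an outer normal to $\cN^+$ at $X^t$. Hence
\[
\max_{Y\in\cN^+}\ip{Y-X}{v+t\xi^t}
=\ip{X^t-X}{v+t\xi^t}\le t\ip{X^t-X}{\xi^t}=o(t^2).
\]
For $z=v+t\xi^t$, every term of \eqref{eq:support} is therefore $o(t^2)$. Adding the normal $v-F_sv$ to $F_sz$ gives
\[
\max_{Y\in\cN}\ip{Y-X}{v+tF_s\xi^t}=o(t^2).
\]
Put $Y^t=p(y+tF_s\xi^t)$. The projection inequality $\ip{X-Y^t}{y+tF_s\xi^t-Y^t}\le0$ yields
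\[
|Y^t-X|^2\le\ip{Y^t-X}{v+tF_s\xi^t}=o(t^2).
\]
Thus $Dp(y)F_s\xi=0$, that is, $F_s\xi\in\cK$.

\medskip\noindent\textbf{A direction in which $G$ does not move.}
We have $v\in\cK$, since $p(y+tv)=X$ for $t\ge0$. The laws $f_\theta$ are distinct, so by interpolation the projection onto any one column is a polynomial in the maps $F_s$. Hence $\cK$ contains each column $v_\theta$, regarded as an element of $E$.

Choose distinct $\theta,\theta'\in I$ and set
\[
\xi=\frac{v_\theta}{\ip{v_\theta}{X_\theta}}-\frac{v_{\theta'}}{\ip{v_{\theta'}}{X_{\theta'}}}\in\cK\setminus\{0\}.
\]
At $y+t\xi$ the pair $(X,v)$ becomes $(X,v+t\xi)+o(t)$. Passing from $v$ to $v+t\xi$ only rescales columns, and it preserves $\ip{v}{X}$. It therefore leaves \eqref{eq:recover} unchanged. So $DG(y)\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cM_n$ be the set of matrices of rules that depend on $h_n$ alone. These compact convex sets increase, so they converge in the Hausdorff metric to the closure $\cM$ of their union. Then also $\cM_n^+\to\cM^+$.

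Player $n$ chooses a minimax element of $\cM_{n-1}^+$. Her matrix belongs to $\cM_n$, and $\cM_n\subseteq\cM_{n-1}^+$ because $h_n$ is generated from $(h_{n-1},s_n)$. Therefore
\[
\max_\theta\ER_n(\theta)=\Val(\cM_{n-1}^+,u_n)=\Val(\cM_n,u_n).
\]
The function $\Val$ is jointly continuous, so $\Val(\cM^+,u)=\Val(\cM,u)$ for every $u\in\Omega$. By Lemma~\ref{lem:generic}, $\Val(\cM,u)=0$ for almost every $u\in\Omega$. By diffuseness and continuity, this holds on all of $\Omega$. Every subsequence of $(u_n)$ has a further subsequence converging to a point of $\Omega$, and the theorem follows.
\end{proof}

\section{How much diversity is needed}

In the binary game we can treat every sequence of stakes. The \emph{variation} of a class of players $n_1<n_2<\cdots$ is $\sum_i|r_{n_{i+1}}-r_{n_i}|$.

\begin{definition}[Diversity]
The diversity of the first $N$ players is
\[
D_N=\min\{k+\log(1+V)\}.
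\]
The minimum runs over all partitions of $\{1,\dots,N\}$, where $k$ is the number of classes and $V$ is the sum of their variations.
\end{definition}

\begin{theorem}[Diversity determines accuracy]\label{thm:diversity}
In the binary game with stakes in $[1/K,K]$, every extended equilibrium satisfies
\begin{equation}\label{eq:main}
\boxed{\,c\,D_N\ \le\ 1+\log(1/\eps_N)\ \le\ C\,D_N\,}
\qquad\text{for all }N\ge1 .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $\eps_n\to0$ if and only if the players cannot be partitioned into finitely many classes of finite variation.
\item[(ii)] If the stakes take exactly $k$ values, each infinitely often, then $e^{-Ck}\le\eps_n\le e^{1-ck}$ for all large $n$, however close together the values are.
\end{enumerate}
\end{theorem}

For the first inequality we group the players by threshold. For the second we show that each class of small variation can add only a bounded amount of evidence.

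\subsection{Different players reveal information}

Define a weighted Bayes error and the Hellinger affinity of the history:
\[
b_n(t)=\sum_{h_n}\min\{e^{t/2}\PP_0(h_n),\,e^{-t/2}\PP_1(h_n)\},
\qquad
H_n=\sum_{h_n}\sqrt{\PP_0(h_n)\PP_1(h_n)} .
\]
The function $b_n(t)$ is nonincreasing in $n$. Integrating term by term, and applying Cauchy--Schwarz on $\{a_n=1\}$ and $\{a_n=0\}$, gives
\begin{equation}\label{eq:hell}
\int_\RR b_n(t)\,dt=4H_n,
\qquad
H_n\le\sqrt{\alpha_n}+\sqrt{\beta_n}\le2\sqrt{\eps_n}.
\end{equation}
A \emph{cell} is an interval $[\tau,\tau+w)$ with $\tau\in w\mathbb Z$. Put $I_\tau=[\tau-2w,\tau+3w]$.

\begin{lemma}[Crossing inequality]\label{lem:cross}
If $m<n$ and $t_m,t_n\in[\tau,\tau+w)$, then
\[
\eps_n\,e^{-|\tau|/2}\,|r_m-r_n|\le C\int_{I_\tau}\bigl(b_m(t)-b_n(t)\bigr)\,dt .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:equal},
\begin{equation}\label{eq:differ}
|r_m-r_n|\,\beta_n=|r_m(\beta_n-\beta_m)+\alpha_m-\alpha_n|
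\le K\bigl(|\alpha_m-\alpha_n|+|\beta_m-\beta_n|\bigr).
\end{equation}
Writing $W=\PP_0+\PP_1$, we get $\eps_n|r_m-r_n|\le C\,W(a_m\ne a_n)$.

For $p\le q$, let $Z_{p,q}$ be the event that the segment between $L_p$ and $L_q$ meets $I_\tau$ in an interval of length at least $w$. We claim that
\[
\{a_m\ne a_n\}\subseteq Z_{m,n-1}\cup Z_{n-1,n}.
\]
If $L_{n-1}\in[\tau-w,\tau+2w]$, then $Z_{n-1,n}$ occurs by Lemma~\ref{lem:basic}(e). Suppose $L_{n-1}>\tau+2w$. One of the two actions is $0$, so by Lemma~\ref{lem:basic}(b) one of $L_m,L_n$ is below $\tau+w$. The corresponding segment contains $[\tau+w,\tau+2w]$. The case $L_{n-1}<\tau-w$ is symmetric.

The number $b_p(t)$ is the weighted error of the test that chooses $1$ when $L_p>t$. Write it as a sum over histories $h_q$. Whenever $t$ is strictly between $L_p$ and $L_q$, this test pays the larger of the two weights in the definition of $b_q(t)$. The excess is
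\[
\bigl|e^{t/2}\PP_0(h_q)-e^{-t/2}\PP_1(h_q)\bigr|
\ge e^{-|t|/2}\tanh\bigl(|L_q-t|/2\bigr)\,W(h_q).
\]
Integration gives $\int_{I_\tau}(b_p-b_q)\ge c\,e^{-|\tau|/2}\,W(Z_{p,q})$. Add this inequality for $(p,q)=(m,n-1)$ and $(n-1,n)$.
\end{proof}

\begin{lemma}[Partition by thresholds]\label{lem:partition}
For $1\le M\le N$, the players $M,\dots,N$ can be divided into $k\le C(1+\log(1/\eps_N))$ classes, some possibly empty, whose variations $V_1,\dots,V_k$ satisfy
\[
\sum_{i=1}^k i^2V_i\le C\,\eps_M^{1/2}\,\eps_N^{-3/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a,c), all the thresholds lie in cells with $|\tau|\le Jw$, where $J=\lceil w^{-1}\log(C/\eps_N)\rceil$. List these $k=2J+1$ cells in order of decreasing $|\tau|$. The $i$th has $|\tau_i|\le(J+1-i/2)w$, so
\begin{equation}\label{eq:weights}
e^{-|\tau_i|/2}\ge c\,\sqrt{\eps_N}\;e^{iw/4}.
\end{equation}
Let class $i$ consist of the players with threshold in cell $i$. Sum Lemma~\ref{lem:cross} over consecutive members of each class, using $\eps_n\ge\eps_N/K$. Within a class the integrals telescope, and each $t$ lies in at most six intervals $I_\tau$. By \eqref{eq:hell},
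\[
\eps_N\sum_i e^{-|\tau_i|/2}V_i\le C\int_\RR b_M\le C\sqrt{\eps_M}.
\]
Now use \eqref{eq:weights} and $e^{iw/4}\ge c\,i^2$.
\end{proof}

\subsection{Similar players stop learning}

If two similar players often disagree, a third can do better than both. Since errors are nonnegative, this limits the total disagreement in a class.

\begin{lemma}[Majority inequality]\label{lem:majority}
If $l<m<n$ and $t_n\ge0$, then
\[
c\,\PP_0(a_l\ne a_m)\le\frac{\alpha_l+\alpha_m}{2}-\alpha_n
+Ce^{-t_n}\sum_{i\in\{l,m\}}\alpha_i\,|r_i-r_n| .
\]
\end{lemma}

\begin{proof}
Consider the test that chooses $1$ with probability $f_1(s)/(f_0(s)+f_1(s))$ on signal $s$. In either state it errs with probability
\[
\sum_s\frac{f_0(s)f_1(s)}{f_0(s)+f_1(s)}=\frac12-\gamma,\qquad\gamma>0 .
\]
Player $n$ could copy $a_l$ when $a_l=a_m$, and otherwise apply this test to $s_n$. Her errors would be
\[
\frac{\alpha_l+\alpha_m}{2}-\gamma\,\PP_0(a_l\ne a_m)
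\quad\text{and}\quad
\frac{\beta_l+\beta_m}{2}-\gamma\,\PP_1(a_l\ne a_m).
\]
Her actual rule minimizes $\alpha+e^{-t_n}\beta$, so
\[
\gamma\,\PP_0(a_l\ne a_m)\le\frac12\sum_{i\in\{l,m\}}\bigl[\alpha_i-\alpha_n+e^{-t_n}(\beta_i-\beta_n)\bigr].
\]
By \eqref{eq:equal}, the bracket equals $\kappa(\alpha_i-\alpha_n)+e^{-t_n}\alpha_i(1/r_i-1/r_n)$, where $\kappa=1+e^{-t_n}/r_n\in[1,1+K]$. Divide by $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diversity}]
The left inequality in \eqref{eq:main} follows from Lemma~\ref{lem:partition} with $M=1$.

For the right inequality, take a partition attaining $D_N=k+\log(1+V)$. Put $\mu=C_0D_N$, where $C_0\ge\max(2,4\Lambda)$ will be chosen last. No other constant depends on $C_0$. We show that $\eps_N\ge ce^{-\mu}$, and may assume $\eps_N\le e^{-\mu}$.

Let $M\le N$ be the first date with $\eps_M\le e^{-\mu}$. By Lemma~\ref{lem:basic},
\[
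\eps_M\ge ce^{-\mu},\qquad |L_M|\le\mu+C,\qquad \eps_n\le Ke^{-\mu}\quad(n\ge M).
\]

\noindent\textbf{A potential.} Define
\[
g_n(t)=\sum_{h_n}\min\{\PP_0(h_n),e^{-t}\PP_1(h_n)\}=\EE_1\min\{e^{-L_n},e^{-t}\},
\qquad
\Psi_n=\int_{\mu/2}^{\mu}g_n(t)\,dt .
\]
On $[\mu/2,\mu]$ we have $g_M(t)\ge c_1e^{-\mu}$ for a constant $c_1>0$, and $g_N(t)\le\alpha_N+e^{-t}\beta_N\le\eps_N$. Thus
\begin{equation}\label{eq:need}
\Psi_M-\Psi_N\ge\frac\mu2\bigl(c_1e^{-\mu}-\eps_N\bigr).
\end{equation}

\noindent\textbf{One step.}
A history $h_{n-1}$ contributes to $g_{n-1}(t)-g_n(t)$ only if it has two continuations and $t$ lies between their values of $L_n$. By Lemma~\ref{lem:basic}(b), $t$ is then within $2\Lambda$ of $t_n$ and of both these values. For either continuation $h'$, the contribution is at most
\[
\max\{\PP_0(h'),e^{-t}\PP_1(h')\}\le e^{2\Lambda}\PP_0(h').
\]
Consequently, for any function $x$ of $h_{n-1}$ with values in $\{0,1\}$,
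\begin{equation}\label{eq:step}
\Psi_{n-1}-\Psi_n\le C\,\PP_0(a_n\ne x).
\end{equation}
Moreover, the left side is zero unless $t_n\ge\mu/2-2\Lambda$. Call players with such thresholds \emph{active}. They satisfy $t_n\ge0$ and $e^{-t_n}\le Ce^{-\mu/2}$.

\medskip\noindent\textbf{Summing over a class.}
Let $n_1<\dots<n_q$ be the active players in $(M,N]$ of a class with variation $V'$. For $n_1$ and $n_q$, use \eqref{eq:step} with $x=0$, which gives at most $Ce^{-\mu}$. For $1<i<q$, use $x=a_{n_{i-1}}$ and apply Lemma~\ref{lem:majority} to $(n_{i-1},n_i,n_{i+1})$.

The terms $(\alpha_{n_{i-1}}+\alpha_{n_i})/2-\alpha_{n_{i+1}}$ telescope to at most $\frac32Ke^{-\mu}$. The remaining terms sum to at most $Ce^{-3\mu/2}V'$, since passing to a subsequence does not increase variation. Adding over the classes and using $e^{-\mu/2}V\le1\le k$, we obtain a constant $C_1$ with
\[
\Psi_M-\Psi_N\le Ce^{-\mu}\bigl(k+e^{-\mu/2}V\bigr)\le C_1ke^{-\mu}.
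\]
Choose $C_0\ge4C_1/c_1$. Then $C_1k\le c_1\mu/4$, and \eqref{eq:need} gives $\eps_N\ge c_1e^{-\mu}/2$. This proves \eqref{eq:main}.

\medskip\noindent\textbf{The two consequences.}
The sequence $D_N$ is nondecreasing, so $\eps_N\to0$ exactly when it is unbounded. A finite partition of all players with finite variation bounds $D_N$. Conversely, if $D_N$ is bounded, there are $k$ and $V$ such that every initial segment has a labelling by $k$ labels with total variation at most $V$. K\H{o}nig's lemma gives such a labelling of all players. This proves (i).

In (ii), partitioning by value gives $D_N\le k$. With fewer than $k$ classes, every block of consecutive players containing all $k$ values adds at least the smallest gap between the values to $V$. Hence $D_N=k$ for large $N$.
\end{proof}

\section{The speed of learning}

\subsection{Commonly known stakes}

\begin{theorem}[Optimal order]\label{thm:rate}
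Consider the binary game with stakes in $[1/K,K]$.
\begin{enumerate}
\item[(i)] Every strategy profile satisfies $\sum_{n\le N}\eps_n\ge c(\log N-2)$. In particular, none has $\eps_n=o(1/n)$.
\item[(ii)] Every extended equilibrium satisfies $\eps_n\ge c/n$ for all $n$.
\item[(iii)] Let the stakes be independent draws from a density bounded by $\rho$. For almost every realization, every extended equilibrium satisfies $\limsup_n n\eps_n\le C\rho$.
\end{enumerate}
\end{theorem}

In (iii), the choice of equilibrium may depend on the entire realized sequence.

\begin{proof}
\textbf{Lower bounds.}
Take any profile and put $\KL_n=\EE_1L_n$. At a history $h_{n-1}$, let $q_\theta=\PP_\theta(a_n=0\mid h_{n-1})$. If only one action is possible, $L_n=L_{n-1}$. Otherwise both actions have likelihood ratios in $[e^{-\Lambda},e^\Lambda]$, and the expected increment is
\[
q_1\log\frac{q_1}{q_0}+(1-q_1)\log\frac{1-q_1}{1-q_0}
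\le\Lambda q_1+\frac{1-q_1}{1-q_0}\,q_0\le(\Lambda+e^{2\Lambda})q_1 .
\]
Thus $0\le\KL_n-\KL_{n-1}\le C\eps_n$. If $\eps_n<1$, the data processing inequality applied to $a_n$ gives
\begin{equation}\label{eq:KL}
\KL_n\ge(1-\beta_n)\log(1/\alpha_n)-\log2\ge\log(1/\eps_n)-2 .
\end{equation}
The final bound on $\KL_n$ is trivial if $\eps_n\ge1$. With $T=\sum_{n\le N}\eps_n$, it follows that $\eps_n\ge e^{-2-CT}$ for all $n\le N$. So $N\le Te^{2+CT}\le e^{2+(C+1)T}$, which is (i).

In equilibrium, $e^{\KL_n}\le C/\eps_n$ by Lemma~\ref{lem:basic}(c). Therefore
\[
e^{\KL_n}-e^{\KL_{n-1}}\le e^{\KL_n}(\KL_n-\KL_{n-1})\le C .
\]
So $e^{\KL_n}\le1+Cn$, and \eqref{eq:KL} gives (ii).

\medskip\noindent\textbf{Random stakes have no cheap partition.}
For a labelling $j:\{M,\dots,2M\}\to\{1,2,\dots\}$, define
\[
\mathrm{cost}(j)=\sum_{n=M}^{2M}j(n)^2\,|r_n-r_n'| .
\]
Here $r'_n$ is the stakes of the previous player in the block with label $j(n)$, or $1$ if there is none. Put $\eta=4e^2\rho$. For a fixed labelling, successive conditioning gives
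\[
\EE\,e^{-\eta\,\mathrm{cost}(j)}\le\prod_{n=M}^{2M}\frac{2\rho}{\eta\,j(n)^2}.
\]
The sum over all labellings is at most $(4\rho/\eta)^{M+1}\le e^{-2M}$. By Markov's inequality, the probability that some labelling costs at most $M/\eta$ is at most $e^{-M}$. By Borel--Cantelli, almost surely all labellings cost more than $M/\eta$ once $M$ is large.

\medskip\noindent\textbf{Upper bound.}
Fix such a realization and any equilibrium. Use the labelling of Lemma~\ref{lem:partition} with $N=2M$. By (ii) it has $k=O(\log M)$ labels. The first members of the classes contribute at most $Kk^3=o(M)$ to its cost. For large $M$, therefore,
\[
M\le C\rho\,\eps_M^{1/2}\eps_{2M}^{-3/2}.
\]
In terms of $y_M=M\eps_M$ this reads $y_{2M}^3\le C\rho^2y_M$. Taking logarithms and iterating gives $\limsup_i y_{2^i}\le C\rho$. Finally, $y_n\le2Ky_{2^i}$ for $2^i\le n<2^{i+1}$, by Lemma~\ref{lem:basic}(a).
\end{proof}

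\begin{remark}[Actions converge while priors polarize]
Lemma~\ref{lem:basic}(b) gives $L_n\le\max(0,\max_{m\le n}t_m+2\Lambda)$. Combine this with parts (a), (c) and (d), and with the same statements for the two states exchanged. In the setting of (iii), we obtain
\[
\max_{m\le n}t_m=\log n+O(1),\qquad \min_{m\le n}t_m=-\log n+O(1).
\]
For each state, then, some player among the first $n$ gives it prior weight of order $1/n$. The equilibrium keeps producing sceptics just extreme enough to question the evidence gathered so far.
\end{remark}

\subsection{Private stakes}\label{sec:private}

Now let the stakes be independent draws, also independent of the signals, with $r_n$ known only to player $n$. Each type $r$ of player $n$ has its own rule and prior, measurable in $r$, which satisfy Definition~\ref{def:EE}. Such equilibria exist by measurable selection of saddle points. The laws $\PP_\theta$ and the errors $\alpha_n,\beta_n,\eps_n$ now average over the stakes. In this subsection constants may also depend on $\rho$.

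\begin{theorem}[Private stakes]\label{thm:private}
If the private stakes have a density bounded by $\rho$ on $[1/K,K]$, then every extended equilibrium of the binary game satisfies $c/n\le\eps_n\le C/n$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Write $\eps_n(r)$ and $t_n(r)$ for the error and threshold of type $r$. Each type satisfies \eqref{eq:equal}. It can also apply the rule of any type $r'$ at a date $m\le n$ to $h_{m-1}$ and its own signal. As in Lemma~\ref{lem:basic}, this gives $\eps_n(r)\le K\eps_m(r')$. Hence $\eps_n/K\le\eps_n(r)\le K\eps_n$ and $\eps_n\le K\eps_m$.

The same proof gives $\eps_n\le1$ and $|t_n(r)|\le\log(C/\eps_n)$. The log-likelihood ratio moves by at most $\Lambda$, and only when it is within $\Lambda$ of some type's threshold. So $|L_n|\le\log(C/\eps_n)$, and the lower bound follows as in Theorem~\ref{thm:rate}(ii).

For the upper bound it suffices to prove
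\begin{equation}\label{eq:drop}
H_{n-1}-H_n\ge c\,\eps_n^{3/2}.
\end{equation}
Indeed, summing over $M<n\le2M$ and using \eqref{eq:hell} gives $y_{2M}^3\le Cy_M$ for all $M$, where $y_M=M\eps_M$. This bounds $y_n$ as before.

\medskip\noindent\textbf{Choosing a cell.}
List the cells as in \eqref{eq:weights}, with $N=n$. Since $\sum_i1/(2i^2)<1$, there is an $i$ such that the set $T$ of types with threshold in cell $i$ has probability $p\ge1/(2i^2)$. For this cell,
\begin{equation}\label{eq:cell}
p^4e^{-|\tau|/2}\ge c\sqrt{\eps_n}.
\end{equation}
Exchanging the two states if necessary, we may assume that these thresholds lie in $[\tau,\tau+w]$ with $\tau\ge0$. Let $B$ be the set of histories $h$ with $L_{n-1}\in[\tau-\Lambda,\tau+w+\Lambda]$. Outside $B$, all types in $T$ act identically. On $B$,
\[
\PP_0(h)\le e^\Lambda\PP_1(h),\qquad
\sqrt{\PP_0(h)\PP_1(h)}\ge ce^{-\tau/2}\PP_1(h).
\]

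\noindent\textbf{Types that differ respond to their signals.}
Let $q_\theta(h,r)=\PP_\theta(a_n=0\mid h,r)$ and $d=q_0-q_1$. We have $d\ge0$ for every type, since a threshold rule either plays $0$ only when $\lambda(s)\le0$, or plays $1$ only when $\lambda(s)\ge0$. For $r,r'\in T$,
\[
|q_\theta(h,r)-q_\theta(h,r')|\le C\bigl(d(h,r)+d(h,r')\bigr).
\]
To see this, note that $d=\delta$ if $L_{n-1}\in[\tau-w,\tau+2w]$. Above this interval, action $0$ is played only on signals with $\lambda(s)<-2w$, so $d\ge(1-e^{-2w})q_\theta$. Below it, the same bound holds with $1-q_\theta$ in place of $q_\theta$.

Applying \eqref{eq:differ} to the two types now gives
\[
\eps_n|r-r'|\le C\sum_{h\in B}\PP_1(h)\bigl(d(h,r)+d(h,r')\bigr).
\]
Integrate over $T\times T$. For each $r$, the types in $T$ at distance at least $p/(4\rho)$ from $r$ have probability at least $p/2$. So the integral of $|r-r'|$ is at least $p^3/(8\rho)$. With bars denoting averages over all types, we obtain
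\[
\sum_{h\in B}\PP_1(h)\,\bar d(h)\ge c\,\eps_np^2 .
\]

\noindent\textbf{The decrease of the affinity.}
At $h$, the term of $H_{n-1}$ decreases by a fraction at least $\frac12(\sqrt{\bar q_0}-\sqrt{\bar q_1})^2\ge c\,\bar d^{\,2}/\bar q_1$, where $0/0=0$. Also $\sum_h\PP_1(h)\bar q_1(h)=\beta_n\le\eps_n$. By Cauchy--Schwarz,
\[
H_{n-1}-H_n
\ge ce^{-\tau/2}\sum_{h\in B}\PP_1(h)\frac{\bar d(h)^2}{\bar q_1(h)}
\ge\frac{ce^{-\tau/2}}{\eps_n}\Bigl(\sum_{h\in B}\PP_1(h)\bar d(h)\Bigr)^2
\ge ce^{-\tau/2}\eps_np^4 .
\]
With \eqref{eq:cell}, this proves \eqref{eq:drop}.
\end{proof}

\section{Relation to other frameworks}

\paragraph{Fixed priors:}
Give the players of the binary game exogenous priors, common or not, bounded away from $0$ and $1$. Their thresholds are then bounded by some $T$. The arguments of Lemma~\ref{lem:basic}(b,d) give $\eps_n\ge e^{-T-2\Lambda}$ for all stakes in $[1/K,K]$, public or private. This is the classical failure of learning \cite{Banerjee,BHW,SS}. The difference from our results is due entirely to how the priors are selected.

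\paragraph{Diverse preferences and beliefs:}
Goeree, Palfrey and Rogers \cite{GPR} restore Bayesian learning with private values wide enough that some players remain responsive at every public belief; see also \cite{RCG}. Here any interval of stakes is enough. Seo et al.\ \cite{Seo} show that suitably chosen incorrect priors of early agents can help a later one. Our priors are not chosen to help anyone else.

\paragraph{Players who reveal their signals:}
Cascades can be broken by overconfident or designated players who follow their own signals \cite{BW,CHT}. Peres, R\'acz, Sly and Stuhl \cite{PRSS} found that $1/n$ is the optimal rate in such a model with binary signals. It is attained by prescribing revealing probabilities of order $1/n$. They also found the best constant, which we do not attempt. Theorems~\ref{thm:rate} and~\ref{thm:private} reach the same order in equilibrium, with nothing prescribed and no concern for successors.

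\paragraph{Many states:}
For Bayesians with common preferences, learning is characterized through beliefs at which a further signal has no value \cite{AMF,KLLR}. Under their criteria, bounded signals rule out learning for nontrivial preferences and finite action sets. The limiting step in the proof of Theorem~\ref{thm:general} follows this stationarity idea. The new ingredient is Lemma~\ref{lem:generic}: under minimax regret, stationarity at positive regret is confined to a null set of utilities.

\paragraph{Ambiguity:}
Chen \cite{Chen} shows that max-min players facing sufficient ambiguity about the \emph{signal structures of others} cascade almost surely. Our players know the signal structure and lack a prior on the \emph{state}. This kind of uncertainty, combined with regret, works in the opposite direction.

\paragraph{Techniques:}
Writing the Hellinger affinity as an integral of Bayes errors is classical \cite{LV}. Lemma~\ref{lem:cross} is in the spirit of martingale upcrossing inequalities.

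\section{Conclusion}

No Fictional Faith says that an individual player does not become certain without reason. In the sequential game it also protects the group: with diffuse utilities, wrong herds cannot persist. In the binary game, diversity determines how much is learned, and stakes drawn from a bounded density give the best possible order of convergence.

The proofs rely on every player seeing the whole history. Other observation networks remain open, as do rates of convergence and private utilities beyond the binary game.

\end{document}
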